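\documentclass[12pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ww}{\mathbb{W}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Pscr}{\mathscr{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eup}{\mathrm{e}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Wn}{\mathsf{W}}
\newcommand{\Wb}{\mathsf{Wb}}

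\begin{document}
\allowdisplaybreaks

\title{\textbf{Exact Wasserstein rates for the empirical measure of a subordinated process with critical or supercritical drift on a closed manifold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider the jump process generated by $-(-L)^\alpha+Z$, where $0<\alpha\le 1/2$, $L$ is a smooth weighted Laplacian on a closed manifold of dimension $d\ge2$, and $Z$ is a smooth divergence-free vector field. We find the exact order of all moments of the $p$-Wasserstein distance between the empirical and the invariant measure. The result holds for $1\le p<\infty$, for every such $Z$, and uniformly in the initial law. For $\alpha<1/2$ and $d\ge 3$ the upper bound of Schilling and Wu turns out to be sharp only if $Z$ vanishes on a set of positive measure, and the true exponent may depend on $p$. For $p=2$ we also identify the (possibly infinite) renormalization limit when $d=3$, and when $d\ge4$ and $\alpha<1/2$. For $\alpha<1/2$ it is governed by the random matching constant of dimension $d-1$.
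\end{abstract}

\section{Introduction and Main Results}

The model for our results is the random matching problem. The expected $p$-Wasserstein distance between the empirical measure of $n$ independent uniform points in $[0,1]^k$ and Lebesgue measure has order $n^{-1/2}$ if $k=1$, order $(\log n/n)^{1/2}$ if $k=2$ \cite{AKT}, and order $n^{-1/k}$ if $k\ge3$. For $k=p=2$, Ambrosio, Stra and Trevisan \cite{AST} showed that the expected squared distance is asymptotic to $\log n/(4\pi n)$. The bipartite problem on the two-dimensional torus has recently been solved for all finite $p$ in \cite{AGGT}. For $k\ge3$ and non-uniform samples, the rescaled cost is asymptotically enclosed by two constants \cite{BB,DSS,GT}, which agree for $p=2$ \cite{GHT}; see also \cite{HW}.

For diffusions on compact manifolds, rates and limits were obtained in \cite{WZ,Wang,WWZ,TWZ,MT}, and subordinated diffusions were treated in \cite{WW,Wang}. The work closest to ours is that of Schilling and Wu \cite{SW}, who add a divergence-free drift $Z$ to the fractional power $-(-L)^\alpha$ of a diffusion operator. They show that, for initial laws with a suitably integrable density, the $p$-Wasserstein distance between the empirical measure at time $T$ and the invariant measure is at most of order
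\begin{gather*}
\gamma_{\alpha,d}(T):=
\begin{cases}
T^{-1/2}, & d<2(1+\alpha),\\
T^{-1/2}\log^{1/2}T, & d=2(1+\alpha),\\
T^{-1/(d-2\alpha)}, & d>2(1+\alpha).
\end{cases}
\end{gather*}
They prove a matching lower bound if $\alpha>1/2$ or $Z=0$, and they compute the renormalization limit for $(\alpha,d)=(1/2,3)$ and $Z=0$. In these cases the drift is absent or of lower order than the jump part. Here we treat the remaining range, in which the drift is critical ($\alpha=1/2$) or supercritical ($\alpha<1/2$). We shall see that it then changes the limit, and for $\alpha<1/2$ also the rate.

The following assumptions hold throughout. $(M,\rho)$ is a connected compact Riemannian manifold \emph{without boundary}, of dimension $d\ge2$ and with volume measure $\dd x$. The function $V$ is \emph{smooth}, $\mu=\eup^V\dd x$ is a probability measure, and $L=\Delta+\nabla V\cdot\nabla$. The vector field $Z$ is \emph{smooth} and satisfies $\mu(Zf)=0$ for all $f\in C^1(M)$; its flow is $(\varphi_t)_{t\in\real}$. Finally,
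\begin{gather*}
\Lcal^\alpha:=-(-L)^\alpha+Z,\qquad 0<\alpha\le\tfrac12 .
\end{gather*}
The setting of \cite{SW} also allows a boundary, $V\in C^2$ and $Z\in C^1$; we do not treat these extensions.

Let $P_s=\eup^{sL}$, let $p_s$ be its kernel with respect to $\mu$, and let $\lambda_1>0$ be the spectral gap of $L$. We use the standard estimates, valid for $j\ge0$ and $0<r\le1\le s$,
\begin{gather}\label{heat}
\begin{gathered}
|\nabla_y^jp_{r^2}(x,y)|\lesssim r^{-d-j}\eup^{-c\rho(x,y)^2/r^2},\qquad
|\nabla_y^j(p_s(x,y)-1)|\lesssim \eup^{-cs},\\
p_{r^2}(x,y)\gtrsim r^{-d}\quad\text{if }\rho(x,y)\le 2r .
\end{gathered}
\end{gather}
The semigroup $P_t^\alpha$ generated by $\Lcal^\alpha$ is the Trotter product of $\eup^{-t(-L)^\alpha}$ and $f\mapsto f\circ\varphi_t$. Both factors are Markovian, preserve $\mu$ and are quasi-contractive on every Sobolev space $H^n(M)$. Thus $P_t^\alpha$ is a Feller semigroup which preserves $\mu$ and $C^\infty(M)$. Its adjoint corresponds to the drift $-Z$. Since $\mu(fZf)=0$, the Poincar\'e and Nash inequalities for $(-L)^\alpha$ give, as in \cite[Section 4]{SW},
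\begin{gather}\label{ultra}
\|P_t^\alpha-\mu\|_{2\to2}\le\eup^{-\lambda_1^\alpha t},\qquad
\|P_t^\alpha-\mu\|_{1\to\infty}\lesssim(1\wedge t)^{-\frac d{2\alpha}}\eup^{-\lambda_1^\alpha t},\qquad t>0.
\end{gather}
We denote the corresponding process by $(\Xcal_t)_{t\ge0}$ and its empirical measure by
\begin{gather*}
\mu_T:=\frac1T\int_0^T\delta_{\Xcal_t}\,\dd t .
\end{gather*}
Let $\Pscr$ be the set of probability measures on $M$. For two measures of equal finite mass, $\Ww_p^p$ is the infimum of $\int\rho^p\,\dd\pi$ over their couplings $\pi$.

Our rate is built from the quantity
\begin{gather*}
\tau_r(x):=\frac{r}{|Z(x)|+r^{1-2\alpha}}\asymp r^{2\alpha}\wedge\frac r{|Z(x)|},
\end{gather*}
which is the typical duration of a visit to the ball $B(x,r)$, see Lemma~\ref{green}. Let $\epsilon_T(x)$ be the unique solution $\epsilon>0$ of $T\epsilon^d=\tau_\epsilon(x)$. For $T\gg1$ put
\begin{gather*}
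D_T(x)^2:=\frac1T\int_{\epsilon_T(x)}^1r^{1-d}\,\tau_r(x)\,\dd r,\qquad
\Gamma_p(T):=\|D_T\|_{L^p(\mu)}.
\end{gather*}
Uniformly in $x$ we have $\epsilon_T(x)\asymp T^{-\frac1{d-2\alpha}}\wedge(T|Z(x)|)^{-\frac1{d-1}}$, and evaluating the integral gives
\begin{gather}\label{explicit}
D_T(x)\asymp
\begin{cases}
T^{-1/2}, & d=2,\\
T^{-1/2}\log^{1/2}T, & d=3,\ \alpha=\frac12,\\
\epsilon_T(x)\log^{1/2}\big(2+T|Z(x)|^{\frac{3-2\alpha}{1-2\alpha}}\big), & d=3,\ \alpha<\frac12,\\
\epsilon_T(x), & d\ge4 .
\end{cases}
\end{gather}

\begin{theorem}[Upper bound]\label{upper}
Let $\alpha\in(0,1/2]$, $d\ge2$, $p\in[1,\infty)$ and $q\in(0,\infty)$. Then
\begin{gather*}
\sup_{\nu\in\Pscr}\Ee^\nu\big[\Ww_p^q(\mu_T,\mu)\big]\lesssim\Gamma_p(T)^q,\qquad T\gg1 .
\end{gather*}
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let $\alpha\in(0,1/2]$, $d\ge2$, $p\in[1,\infty)$ and $q\in(0,\infty)$. Then
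\begin{gather*}
\inf_{\nu\in\Pscr}\Ee^\nu\big[\Ww_p^q(\mu_T,\mu)\big]\gtrsim\Gamma_p(T)^q,\qquad T\gg1 .
\end{gather*}
\end{theorem}

Nothing is assumed about the zeros of $Z$. If $\alpha=1/2$ or $d=2$, then $\Gamma_p\asymp\gamma_{\alpha,d}$, so the lower bound of \cite{SW} extends to these cases. In the other cases it fails for most drifts.

\begin{corollary}\label{cor}
Let $\alpha<1/2$, $d\ge3$ and $p\in[1,\infty)$.
\begin{enumerate}[\upshape a)]
\item If $\mu(Z=0)>0$, then $\Gamma_p\asymp\gamma_{\alpha,d}$. Otherwise $\Gamma_p=o(\gamma_{\alpha,d})$.
\item If $Z$ has no zeros, then $\Gamma_p\asymp\gamma_{1/2,d}$. This is the rate for $T$ independent points in dimension $d-1$, whatever the value of $\alpha$.
\item If $Z$ has zeros and all of them are non-degenerate, then
\begin{gather*}
\Gamma_p(T)\asymp
\begin{cases}
\gamma_{1/2,d}(T), & p<d(d-1),\\
\gamma_{1/2,d}(T)\log^{1/p}T, & p=d(d-1),\\
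T^{-\frac{p+d(1-2\alpha)}{p(d-2\alpha)}}, & p>d(d-1).
\end{cases}
\end{gather*}
\end{enumerate}
\end{corollary}

Indeed, by \eqref{explicit} the ratio $D_T/\gamma_{\alpha,d}(T)$ is bounded, is bounded below on $\{Z=0\}$, and tends to zero elsewhere. This gives a), and b) is immediate. In c), $|Z|$ is comparable to the distance from a finite set, and one integrates \eqref{explicit} in polar coordinates.

We turn to renormalization limits. Define
\begin{gather*}
\Theta(x):=\frac{\arctan|Z(x)|}{|Z(x)|}\quad\text{if }\alpha=\tfrac12,\qquad
\Theta(x):=\frac{\pi}{2|Z(x)|}\quad\text{if }\alpha<\tfrac12 .
\end{gather*}
At zeros of $Z$ these expressions are read as $1$ and $\infty$, respectively.

\begin{theorem}\label{limit3}
Let $d=3$ and $\alpha\in(0,1/2]$. Then, uniformly in $\nu\in\Pscr$,
\begin{gather*}
\lim_{T\to\infty}\frac T{\log T}\,\Ee^\nu\big[\Ww_2^2(\mu_T,\mu)\big]=\frac1{2\pi^2}\int_M\Theta(x)\,\dd x\in(0,\infty].
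\end{gather*}
\end{theorem}

For $\alpha=1/2$ and $Z=0$ this is the constant $\mathrm{Vol}(M)/(2\pi^2)$ of \cite[Theorem 1.3]{SW}, where an error term is also given. Every non-zero drift makes the constant strictly smaller. By contrast, the critical constant for diffusions does not depend on the drift \cite{TWZ}. For $\alpha<1/2$ the limit equals $\frac1{4\pi}\int_M|Z|^{-1}\dd x$, which displays the planar matching constant.

For $d\ge4$ we need the matching constants of dimension $k\ge3$. For a bounded open set $\Omega$ in a Euclidean space and a locally finite measure $\lambda$ put
\begin{gather*}
\Wn_\Omega(\lambda):=\Ww_p^p\Big(\lambda|_\Omega,\tfrac{\lambda(\Omega)}{|\Omega|}\Leb|_\Omega\Big),\qquad
\Wb_\Omega(\lambda):=\inf_\pi\int|x-x'|^p\,\dd\pi .
\end{gather*}
The infimum runs over all measures on $\overline\Omega\times\overline\Omega$ whose marginals agree on $\Omega$ with $\lambda$ and $\Leb$; this is the boundary transport cost of \cite{FG}. If $\Pi$ is a Poisson process of unit intensity on $\real^k$, $k\ge3$, then the limits
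\begin{gather}\label{constants}
\underline c(p,k):=\lim_{N\to\infty}N^{-k}\,\Ee\,\Wb_{(0,N)^k}(\Pi),\qquad
\overline c(p,k):=\lim_{N\to\infty}N^{-k}\,\Ee\,\Wn_{(0,N)^k}(\Pi)
\end{gather}
exist in $(0,\infty)$, and $\underline c(2,k)=\overline c(2,k)$. See \cite{GT,GHT}, and \cite[Theorem 1.1, (1.3), Proposition 4.1]{HW} for this formulation.

\begin{theorem}\label{limit4}
Let $d\ge4$, $\alpha\in(0,1/2)$, $p\in[1,\infty)$ and $I_p:=\int_M(\eup^V|Z|)^{-\frac p{d-1}}\,\dd\mu\in(0,\infty]$. Then
\begin{align*}
\liminf_{T\to\infty}\,\inf_{\nu\in\Pscr}T^{\frac p{d-1}}\,\Ee^\nu\big[\Ww_p^p(\mu_T,\mu)\big]&\ge\underline c(p,d-1)\,I_p,\\
\limsup_{T\to\infty}\,\sup_{\nu\in\Pscr}T^{\frac p{d-1}}\,\Ee^\nu\big[\Ww_p^p(\mu_T,\mu)\big]&\le\overline c(p,d-1)\,I_p .
\end{align*}
In particular, $T^{\frac2{d-1}}\Ee^\nu[\Ww_2^2(\mu_T,\mu)]\to\overline c(2,d-1)\,I_2$, uniformly in $\nu\in\Pscr$.
\end{theorem}

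The deviation inequality of \cite{SW} uses only the symmetric part of the Dirichlet form, so it cannot detect $Z$. We replace it by a moment inequality based on occupation times of small balls. We combine this with the PDE approach of \cite{AST,Ledoux} and with a smoothing scale that varies in space. Theorem~\ref{limit4} rests on the fact that, for $\alpha<1/2$, the rescaled empirical measure converges to a Poisson process of parallel lines.

\begin{notation}
We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may depend on $M,V,Z,\alpha$ and on exponents such as $p,q,j$. Unless we say otherwise, they do not depend on $T$, on points, on radii or on the initial law $\nu$ in $\Ee^\nu$, $\Pp^\nu$. The norm of $L^p(\mu)$ is $\|\cdot\|_p$. For $s>0$ we put
\begin{gather*}
n_s(y):=(\mu_T-\mu)\big(p_s(\cdot,y)\big),\qquad u_s:=\int_s^\infty n_{s'}\,\dd s'=(-L)^{-1}n_s ,
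\end{gather*}
so that $\mu_TP_s=(1+n_s)\mu$.
\end{notation}

\section{A moment inequality}

Note that $\tau_r(y)$ increases with $r$, while $\tau_r(y)/r$ is non-increasing. Embed $M$ smoothly into a Euclidean space, so that $|x-y|\asymp\rho(x,y)$. For $0<r\le1$ set
\begin{gather*}
g_{r,y}(x):=\big(1+|x-y|^2/r^2\big)^{-(d+2\alpha)/2}.
\end{gather*}
These smooth weights satisfy
\begin{gather}\label{weights}
\mu(g_{r,y})\lesssim r^d,\qquad
\mu(g_{r,x}\,g_{r,y})\lesssim r^dg_{r,y}(x),\qquad
\frac{g_{r,y}(x')}{g_{r,y}(x)}\lesssim \Big(1+\frac{\rho(x,x')}r\Big)^{d+2\alpha}.
\end{gather}
The second bound holds because every point has distance at least $|x-y|/2$ from $x$ or from $y$.

In $\real^d$ it is known that supercritical heat kernels are centred on the flow of the drift, see \cite{MZ} and the references there. Part b) of the next lemma is an elementary substitute for such estimates.

\begin{lemma}\label{flow}
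Let $0<r\le1$ and $x,y\in M$.
\begin{enumerate}[\upshape a)]
\item If $f$ is smooth and $|f|+r^2|Lf|\le g_{r,y}$, then $|(-L)^\alpha f|\lesssim r^{-2\alpha}g_{r,y}$.
\item $P_t^\alpha g_{r,y}\le\exp(Ctr^{-2\alpha})\,g_{r,y}\circ\varphi_t$ for $0\le t\le1$.
\item If $\theta>1/(d+2\alpha)$, then $\int_0^1g_{r,y}(\varphi_tx)^\theta\,\dd t\lesssim r/|Z(y)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) We use the formula
\begin{gather}\label{frac}
(-L)^\alpha f=c_\alpha\int_0^\infty(f-P_sf)\,s^{-1-\alpha}\,\dd s .
\end{gather}
For $s\le r^2$, \eqref{heat} and the third bound in \eqref{weights} give $P_sg_{r,y}\lesssim g_{r,y}$. Hence $|f-P_sf|\lesssim sr^{-2}g_{r,y}$, and this range contributes $O(r^{-2\alpha}g_{r,y})$. For the range $s>r^2$, \eqref{heat} yields
\begin{gather*}
\int_{r^2}^\infty p_s(x,x')\,s^{-1-\alpha}\,\dd s\lesssim r^{-d-2\alpha}g_{r,x}(x'),
\end{gather*}
and we apply the second bound in \eqref{weights}.

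b) For $0\le s\le t$ let $f_s:=g_{r,y}\circ\varphi_{t-s}$. Then $f_s\asymp g_{r,\varphi_{s-t}y}$ and $r^2|Lf_s|\lesssim f_s$. Since $\partial_sf_s=-Zf_s$, part a) shows
\begin{gather*}
\frac{\dd}{\dd s}P_s^\alpha f_s=-P_s^\alpha(-L)^\alpha f_s\le Cr^{-2\alpha}P_s^\alpha f_s .
\end{gather*}
Gronwall's lemma gives the claim.

c) For $t\le1$ we have $|Z(\varphi_ty)|\lesssim|Z(y)|$, again by Gronwall's lemma. So, in the ambient space, $\varphi_ty-y=tZ(y)+O(t^2|Z(y)|)$. Hence there is $t_0>0$, independent of $y$, with
\begin{gather}\label{speed}
\rho(\varphi_ty,y)\asymp t|Z(y)|,\qquad 0\le t\le t_0 .
\end{gather}
Suppose that $\varphi_tx$ and $\varphi_{t+s}x$ lie in $B(y,a)$, where $0\le s\le t_0$. As $\varphi_s$ is Lipschitz, $\rho(\varphi_sy,y)\lesssim a$, and so $s\lesssim a/|Z(y)|$. Therefore $\{t\in[0,1]:\varphi_tx\in B(y,a)\}$ has Lebesgue measure $O(a/|Z(y)|)$. Summing over $a=2^jr$, $j\ge0$, with the weights $2^{-j\theta(d+2\alpha)}$ proves c).
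\end{proof}

Put $G:=\int_0^1P_t^\alpha\,\dd t$. The following lemma also holds for the adjoint semigroup, since $\tau_r$ does not change when $Z$ is replaced by $-Z$.

\begin{lemma}\label{green}
There is $\kappa>0$ such that for all $0<r\le1$ and $y\in M$:
\begin{enumerate}[\upshape a)]
\item $Gg_{r,y}\lesssim\tau_r(y)$, and $\int_{Kr^{2\alpha}}^1P_t^\alpha g_{r,y}\,\dd t\lesssim K^{-\kappa}\tau_r(y)$ for $1\le K\le r^{-2\alpha}$;
\item $G\I_{B(y,r)}(x)\gtrsim\tau_r(y)$ whenever $\rho(x,y)\le r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By Lemma~\ref{flow} b), c) and $g_{r,y}\le1$, the times $t\le r^{2\alpha}$ contribute $O(\tau_r(y))$. Fix $\theta\in(\frac1{d+2\alpha},\frac1d)$. Let $s=2^{-j}\in[r,1]$ and $t\in J_s:=[(s/2)^{2\alpha},s^{2\alpha}]$. By \eqref{ultra} we have $P_t^\alpha g_{r,y}\lesssim(r/s)^d$. By Lemma~\ref{flow} b) we also have $P_t^\alpha g_{r,y}\le P_t^\alpha g_{s,y}\lesssim g_{s,y}\circ\varphi_t$. Taking a geometric mean and using Lemma~\ref{flow} c),
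\begin{gather*}
\int_{J_s}P_t^\alpha g_{r,y}\,\dd t
\lesssim\Big(\frac rs\Big)^{d(1-\theta)}\int_{J_s}g_{s,y}^\theta\circ\varphi_t\,\dd t
\lesssim\Big(\frac rs\Big)^{d(1-\theta)}\tau_s(y)
\le\Big(\frac rs\Big)^{d(1-\theta)-1}\tau_r(y).
\end{gather*}
The last exponent is larger than $d-2\ge0$. The intervals $J_s$ with $s^{2\alpha}\ge Kr^{2\alpha}$ cover $[Kr^{2\alpha},1]$, so both claims follow by summation.

b) Choose a smooth function $b$ with $\I_{B(y,r/2)}\le b\le\I_{B(y,r)}$ and $|\nabla^jb|\lesssim r^{-j}$ for $j=1,2$. By Lemma~\ref{flow} a),
\begin{gather*}
\|\Lcal^\alpha b\|_\infty\lesssim r^{-2\alpha}+\frac{|Z(y)|+r}{r}\lesssim\frac1{\tau_r(y)} .
\end{gather*}
Thus $P_t^\alpha b(x)\ge1/2$ for $t\le c\tau_r(y)$.
\end{proof}

For a bounded Borel function $h$, possibly vector-valued, define
\begin{gather*}
\sigma^2(h):=\mu\big(|h|\,G|h|\big),\qquad m(h):=\sup_MG|h| .
\end{gather*}

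\begin{proposition}\label{moment}
For $q\ge1$, $T\ge2$ and $\nu\in\Pscr$,
\begin{gather}\label{rosen}
\big\|(\mu_T-\mu)(h)\big\|_{L^q(\Pp^\nu)}\lesssim\frac{\sigma(h)}{\sqrt T}+\frac{m(h)}T .
\end{gather}
If $q=2$ and $\nu=\mu$, the last term can be omitted. If $|h|\le(\rho(\cdot,y)+\ell)^{1-d}$ for some $y\in M$ and $0<\ell\le1/2$, then
\begin{gather}\label{sm}
\sigma^2(h)\lesssim\int_\ell^1r^{1-d}\tau_r(y)\,\dd r,\qquad
m(h)\lesssim\int_\ell^1r^{-d}\tau_r(y)\,\dd r .
\end{gather}
\end{proposition}

\begin{proof}
We may assume that $q\ge2$ is an integer. Let $Y:=\int_0^1|h|(\Xcal_t)\,\dd t$. Ordering the $q$ time variables and using the Markov property (Kac's moment formula), we get
\begin{gather}\label{kac}
\Ee^\nu[Y^q]\le q!\,m(h)^q,\qquad \Ee^\mu[Y^q]\le q!\,\sigma^2(h)\,m(h)^{q-2}.
\end{gather}
In particular, $\mu(|h|)=\Ee^\mu[Y]\lesssim\sigma(h)\wedge m(h)$.

Under $\Pp^\mu$ the variables $Y_i:=\int_i^{i+1}(h(\Xcal_t)-\mu(h))\,\dd t$ are centred and stationary. By \eqref{ultra}, their maximal correlation coefficient at lag $j$ is at most $\eup^{-\lambda_1^\alpha(j-1)}$. For such sequences, Shao's Rosenthal inequality \cite[Theorem 1.1]{Shao} states that
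\begin{gather*}
\Ee^\mu\Big|\sum_{i=1}^nY_i\Big|^q\lesssim\big(n\,\Ee^\mu|Y_1|^2\big)^{q/2}+n\,\Ee^\mu|Y_1|^q .
\end{gather*}
By \eqref{kac} and Young's inequality, the right-hand side is $O\big((n\sigma^2(h))^{q/2}+m(h)^q\big)$. This bound persists under $\Pp^\nu$, because $\nu P_1^\alpha\le C\mu$. By \eqref{kac}, the integrals over $[0,1]$ and $[\lfloor T\rfloor,T]$ are $O(m(h))$ in $L^q(\Pp^\nu)$. This proves \eqref{rosen}. If $q=2$ and $\nu=\mu$, only the second bound in \eqref{kac} is needed, and $m(h)$ does not appear.

For \eqref{sm}, note that $|h|\lesssim\sum_rr^{1-d}g_{r,y}$, where $r=2^{-j}$ runs through $[\ell,1]$. Lemma~\ref{green} a) gives $m(h)\lesssim\sum_rr^{1-d}\tau_r(y)$. Applying the same lemma to $G$ and to its adjoint, we find
\begin{gather*}
\sigma^2(h)\lesssim\sum_{r\le s}(rs)^{1-d}\mu\big(g_{r,y}(G+G^*)g_{s,y}\big)
\lesssim\sum_{r\le s}r\,s^{1-d}\tau_s(y)\lesssim\sum_ss^{2-d}\tau_s(y).
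\end{gather*}
These dyadic sums are comparable to the integrals in \eqref{sm}.
\end{proof}

We also record a covariance formula. Let $K\ge0$ be a bounded function on $M\times M$ and $T\ge2$. Using stationarity, and \eqref{ultra} for time lags larger than $1$, we obtain
\begin{gather}\label{cov}
T\,\Ee^\mu\big[(\mu_T-\mu)^{\otimes2}(K)\big]
=\int_0^1\Big(1-\frac tT\Big)\Ee^\mu\big[K(\Xcal_0,\Xcal_t)+K(\Xcal_t,\Xcal_0)\big]\dd t+O\big(\mu^{\otimes2}(K)\big).
\end{gather}

\section{The upper bound -- proof of Theorem~\ref{upper}}

The next lemma is well known, cf.\ \cite{AST,Ledoux}. It is the Benamou--Brenier bound along the linear interpolation of $f_0$ and $f_1$.

\begin{lemma}\label{flux}
Let $f_0,f_1\ge0$ be bounded functions and let $\xi$ be a bounded vector field with $\mu((f_1-f_0)F)=\mu(\langle\xi,\nabla F\rangle)$ for all $F\in C^1(M)$. If $f_0\ge a>0$, then for $p\ge1$
\begin{gather*}
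\Ww_p(f_0\mu,f_1\mu)\le p\,a^{\frac1p-1}\|\xi\|_p,\qquad
\Ww_2^2(f_0\mu,f_1\mu)\le\int_M\frac{|\xi|^2}{f_0\wedge f_1}\,\dd\mu .
\end{gather*}
\end{lemma}

From now on we write $\epsilon=\epsilon_T$. Its defining equation reads
\begin{gather}\label{epsdef}
T\epsilon^{d-1}\big(|Z|+\epsilon^{1-2\alpha}\big)=1 .
\end{gather}
Implicit differentiation gives $|\partial\epsilon/\partial|Z||\le\epsilon^{2\alpha}$, so $\Lip(\epsilon)\to0$ as $T\to\infty$. The monotonicity properties of $\tau_r$ imply
\begin{gather}\label{taueps}
\tau_r(x)\le T\epsilon(x)^{d-1}r\quad\text{for }r\ge\epsilon(x),\qquad\text{and}\qquad \epsilon(x)\lesssim D_T(x).
\end{gather}

We smooth $\mu_T$ by averaging over a partition of Whitney type; such partitions were used for random matching in \cite{AGT}. Fix $N\ge1$, and let $T$ be so large that $N\Lip(\epsilon)\le1/6$ and $N\epsilon\le1/2$. Call a finite Borel partition \emph{$N$-regular} if
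\begin{gather*}
\operatorname{diam}Q\lesssim N\epsilon(x)\quad\text{and}\quad\mu(Q)\gtrsim(N\epsilon(x))^d
\end{gather*}
for each cell $Q$ and each $x\in Q$, with constants independent of $N$ and $T$.

A Borel set $A$ has an $N$-regular partition whenever
\begin{gather}\label{thick}
\mu\big(A\cap B(x,N\epsilon(x))\big)\gtrsim(N\epsilon(x))^d,\qquad x\in A .
\end{gather}
To see this, take a maximal family of disjoint balls $B_i=B(x_i,N\epsilon(x_i))$ with $x_i\in A$. The tripled balls $3B_i$ cover $A$, and $\epsilon\asymp\epsilon(x_i)$ on $3B_i$. So any partition of $A$ with $A\cap B_i\subset Q_i\subset3B_i$ will do. In particular, $M$ has an $N$-regular partition.

Given an $N$-regular partition of $M$ and a finite measure $\lambda$, put $\bar\lambda:=\sum_Q\frac{\lambda(Q)}{\mu(Q)}\mu|_Q$. Transporting within each cell gives
\begin{gather}\label{cell}
\Ww_p^p(\lambda,\bar\lambda)\lesssim N^p\lambda(\epsilon^p).
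\end{gather}
Let $\mathcal G(x,y):=\int_0^\infty(p_s(x,y)-1)\,\dd s$, and let $h_y(x)$ be the $\mu$-average of $\nabla_y\mathcal G(\cdot,y)$ over the cell containing $x$. Then $\mu(h_y)=0$, and the vector field $\xi_\lambda(y):=\lambda(h_y)$ satisfies
\begin{gather}\label{xi}
\bar\lambda(F)-\lambda(M)\mu(F)=\mu(\langle\xi_\lambda,\nabla F\rangle),\qquad F\in C^1(M).
\end{gather}

\begin{lemma}\label{coarse}
Let $D_{T,N}(y)^2:=T^{-1}\int_{N\epsilon(y)}^1r^{1-d}\tau_r(y)\,\dd r$ and $q\ge p\ge1$. With constants independent of $N$,
\begin{gather*}
\frac{m(h_y)}T\lesssim N^{-1/2}D_{T,N}(y),\qquad
\sup_{\nu\in\Pscr}\big\|\Ww_p(\bar\mu_T,\mu)\big\|_{L^q(\Pp^\nu)}\lesssim\|D_{T,N}\|_p .
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{heat}, $|\nabla_y\mathcal G(x,y)|\lesssim\rho(x,y)^{1-d}$. Let $Q$ be the cell of $x$. If $\rho(x,y)\ge CN\epsilon(x)$ with $C$ large, then $\rho(\cdot,y)\ge\rho(x,y)/2$ on $Q$. Otherwise $\int_Q\rho(\cdot,y)^{1-d}\,\dd\mu\lesssim N\epsilon(x)$. In both cases
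\begin{gather*}
|h_y(x)|\lesssim\big(\rho(x,y)+N\epsilon(x)\big)^{1-d}\lesssim\big(\rho(x,y)+N\epsilon(y)\big)^{1-d},
\end{gather*}
where we used $N\Lip(\epsilon)\le1$. Now \eqref{sm} gives $\sigma(h_y)\lesssim\sqrt T\,D_{T,N}(y)$. Together with the Cauchy--Schwarz inequality and \eqref{taueps}, it also gives
\begin{gather*}
m(h_y)\lesssim\sqrt T\,D_{T,N}(y)\Big(\int_{N\epsilon(y)}^1r^{-1-d}\tau_r(y)\,\dd r\Big)^{1/2}\lesssim T\,D_{T,N}(y)\,N^{-\frac{d-1}2}.
\end{gather*}
By \eqref{rosen}, $\|\xi_{\mu_T}(y)\|_{L^q(\Pp^\nu)}\lesssim D_{T,N}(y)$. Lemma~\ref{flux} and \eqref{xi} show that $\Ww_p(\bar\mu_T,\mu)\le p\|\xi_{\mu_T}\|_p$. Since $q\ge p$, Minkowski's integral inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Jensen's inequality we may assume $q\ge p$. Take $N=1$. By \eqref{cell},
\begin{align*}
\Ww_p(\mu_T,\mu)&\le\Ww_p(\bar\mu_T,\mu)+C\|\epsilon\|_{L^p(\mu_T)}\\
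&\le\Ww_p(\bar\mu_T,\mu)+C\|\epsilon\|_p+C\,\Lip(\epsilon)\,\Ww_p(\mu_T,\mu).
\end{align*}
For large $T$ the last term is absorbed into the left-hand side. Lemma~\ref{coarse} and $\epsilon\lesssim D_T$ give the claim.
\end{proof}

The same tools show that the initial law is asymptotically irrelevant. For $\lambda\in\Pscr$ and $\eta\in(0,1)$ put $\lambda^\eta:=(1-\eta)\lambda+\eta\mu$. Leaving the common mass in place, we see that
\begin{gather}\label{mix}
\Ww_p(\lambda,\lambda^\eta)\le\eta^{1/p}\,\Ww_p(\lambda,\mu).
\end{gather}

\begin{proposition}\label{initial}
For $p\ge1$, as $T\to\infty$,
\begin{gather*}
\sup_{\nu\in\Pscr}\big|\Ee^\nu[\Ww_p^p(\mu_T,\mu)]-\Ee^\mu[\Ww_p^p(\mu_T,\mu)]\big|=o\big(\Gamma_p(T)^p\big).
\end{gather*}
\end{proposition}

\begin{proof}
\textbf{Step 1:} We claim that $\epsilon_*:=\max\epsilon$ satisfies $\epsilon_*^p/T=o(\Gamma_p(T)^p)$. The maximum is attained at a minimizer $x_*$ of $|Z|$. Put $a:=|Z(x_*)|+\epsilon_*^{1-2\alpha}$, and note that $a\lesssim1$. On $B(x_*,a)$ we have $|Z|\lesssim a$, hence $\epsilon\gtrsim\epsilon_*$ by \eqref{epsdef}. Therefore $\Gamma_p(T)^p\gtrsim\epsilon_*^pa^d$. The claim follows because
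\begin{gather*}
Ta^d=(a/\epsilon_*)^{d-1}\ge\epsilon_*^{-2\alpha(d-1)}\to\infty .
\end{gather*}

\noindent\textbf{Step 2:} Fix an integer $t\ge1$, $\eta\in(0,1)$ and $N\ge1$. Put
\begin{gather*}
b:=\frac1T\int_0^t\delta_{\Xcal_s}\,\dd s,\qquad b':=\frac1T\int_T^{T+t}\delta_{\Xcal_s}\,\dd s,\qquad\mu_T':=\mu_T-b+b',
\end{gather*}
and $W:=\Ww_p(\mu_T,\mu)$, $W':=\Ww_p(\mu_T',\mu)$. We use \eqref{mix} and remove the common part of $\mu_T$ and $\mu'_T$ to get
\begin{gather*}
|W-W'|\le\eta^{1/p}(W+W')+\Ww_p\big(\eta\mu+(1-\eta)b,\ \eta\mu+(1-\eta)b'\big).
\end{gather*}
By \eqref{cell}, \eqref{xi} and Lemma~\ref{flux}, the last term is at most
\begin{gather*}
CN(t/T)^{1/p}\epsilon_*+p\,\eta^{\frac1p-1}\big(\|\xi_b\|_p+\|\xi_{b'}\|_p\big).
\end{gather*}
By \eqref{kac} and Lemma~\ref{coarse}, $\xi_b(y)$ and $\xi_{b'}(y)$ are $O(tN^{-1/2}D_T(y))$ in $L^p(\Pp^\nu)$. Theorem~\ref{upper} and Step~1 now yield
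\begin{gather*}
\limsup_{T\to\infty}\,\sup_{\nu\in\Pscr}\frac{\|W-W'\|_{L^p(\Pp^\nu)}}{\Gamma_p(T)}\lesssim\eta^{1/p}+t\,\eta^{\frac1p-1}N^{-1/2}.
\end{gather*}
Letting $N\to\infty$ and then $\eta\to0$ shows that the left-hand side is zero. By Theorem~\ref{upper}, it follows that $\Ee^\nu[W^p]-\Ee^\nu[W'^p]=o(\Gamma_p(T)^p)$ uniformly in $\nu$. Finally, the Markov property and \eqref{ultra} give $\Ee^\nu[W'^p]=(1+O(\eup^{-\lambda_1^\alpha t}))\,\Ee^\mu[W^p]$, and we let $t\to\infty$.
\end{proof}

\section{The lower bound -- proof of Theorem~\ref{lower}}

We prove three lower bounds for the stationary process. The first is sharp for $d=2$ and the second for $d\ge4$. The third supplies the logarithm for $d=3$.

\begin{lemma}\label{low2}
For $T\gg1$ we have $\Ee^\mu[\Ww_1(\mu_T,\mu)]\gtrsim T^{-1/2}$.
\end{lemma}

\begin{proof}
Take a Lipschitz function $b$ with $\I_{B(y,r)}\le b\le\I_{B(y,2r)}$, and let $Y:=\sqrt T(\mu_T-\mu)(b)$. By \eqref{cov}, Lemma~\ref{green} b) and $\tau_r\gtrsim r$, we have $\Ee^\mu[Y^2]\ge cr^{d+1}-Cr^{2d}$. Fix $r$ so small that this is positive. Since $\Ee^\mu[Y^4]\lesssim1$ by \eqref{rosen}, H\"older's inequality gives $\Ee^\mu|Y|\gtrsim1$. It remains to note that $|Y|\le\sqrt T\,\Lip(b)\,\Ww_1(\mu_T,\mu)$.
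\end{proof}

\begin{lemma}\label{low4}
For $p\ge1$ and $T\gg1$ we have $\Ee^\mu[\Ww_p^p(\mu_T,\mu)]\gtrsim\mu(\epsilon^p)$.
\end{lemma}

\begin{proof}
Let $r=\delta\epsilon(y)$ with $\delta\in(0,1)$. Let $E$ be the event that the process enters the closed ball of radius $r/2$ around $y$ by time $T$. By the strong Markov property and Lemma~\ref{green} b),
\begin{gather*}
\tau_r(y)\,\Pp^\mu(E)\lesssim\Ee^\mu\int_0^{T+1}\I_{B(y,r)}(\Xcal_t)\,\dd t\lesssim Tr^d .
\end{gather*}
As $\tau_r(y)\ge\delta\,\tau_{\epsilon(y)}(y)=\delta T\epsilon(y)^d$, we get $\Pp^\mu(E)\lesssim\delta^{d-1}$. Fix $\delta$ such that $\Pp^\mu(E)\le1/2$ for all $y$. Outside $E$ we have $\rho(y,\operatorname{supp}\mu_T)\ge r/2$. The claim now follows from $\Ww_p^p(\mu_T,\mu)\ge\int\rho(y,\operatorname{supp}\mu_T)^p\,\mu(\dd y)$.
\end{proof}

Now let $d=3$. Put $R(x):=c_0|Z(x)|^{1/(1-2\alpha)}$ if $\alpha<1/2$, and $R(x):=c_0$ if $\alpha=1/2$. We choose $c_0>0$ so small that $\Lip(R)\le1/10$ and that $2R$ is smaller than $1$ and than the injectivity radius. On $B(x,5R(x))$ the function $R$ is comparable to its value at $x$. Hence the same is true for $\tau_r$, $\epsilon$ and $D_T$.

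If $\epsilon(x)\le R(x)$, then $\tau_r(x)\asymp T\epsilon(x)^2r$ for all $r\le R(x)$. Using $\tau_r\le r^{2\alpha}$ for $r\ge R(x)\vee\epsilon(x)$, we obtain for every $x$
\begin{gather}\label{D3}
D_T(x)^2\asymp\epsilon(x)^2\Big(1+\log^+\frac{R(x)}{\epsilon(x)}\Big).
\end{gather}
The next lemma is a local form of the Lipschitz truncation argument in \cite{AST,WZ,SW}.

\begin{lemma}\label{low3}
Let $d=3$. There is a constant $K_0$ with the following property. If $R(x_0)\ge K_0\epsilon(x_0)$, $B:=B(x_0,R(x_0))$ and
\begin{gather*}
S_B:=\sup\big\{(\mu_T-\mu)(F):\ \Lip(F)\le1,\ F=0\text{ outside }B\big\},
\end{gather*}
then $\Ee^\mu[S_B]\gtrsim\mu(B)\,D_T(x_0)$.
\end{lemma}

\begin{proof}
We write $\epsilon,R,D$ for the values of $\epsilon,R,D_T$ at $x_0$. Choose $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, $\chi=1$ on $B(x_0,R/2)$ and $|\nabla\chi|\lesssim1/R$. Put
\begin{gather*}
w:=\chi\int_{\epsilon^2}^{R^2}n_s\,\dd s,\qquad\xi:=\nabla u_{\epsilon^2}.
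\end{gather*}

\noindent\textbf{Step 1:} Moments. Let $y\in B$. By \eqref{heat}, and because $|\nabla\chi|\lesssim s^{-1/2}$ for $s\le R^2$, both $\nabla w(y)$ and $\xi(y)$ have the form $(\mu_T-\mu)(h)$ with $|h|\lesssim(\rho(\cdot,y)+\epsilon)^{-2}$. By \eqref{sm} and \eqref{taueps}, $\sigma(h)\lesssim\sqrt T D$ and $m(h)\lesssim T\epsilon$. Hence
\begin{gather}\label{four}
\Ee^\mu|\nabla w(y)|^4+\Ee^\mu|\xi(y)|^4\lesssim D^4,\qquad y\in B .
\end{gather}
Next, apply \eqref{cov} to $K=p_{\epsilon^2}(\cdot,y)\otimes p_s(\cdot,y)$, where $\epsilon^2\le s\le R^2$. The lower bound in \eqref{heat} and Lemma~\ref{green} b) give
\begin{gather*}
\Ee^\mu[n_{\epsilon^2}(y)n_s(y)]\ge\frac{c\,s^{-3/2}\tau_{\sqrt s}(y)-C}T\ge\frac{c'\epsilon^2}s-C'\epsilon^2 .
\end{gather*}
Here we used $T\epsilon^2\gtrsim1$. Integrating in $s$ and $y$ and using \eqref{D3}, we find for large $K_0$
\begin{gather}\label{two}
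\Ee^\mu\big[\mu(\langle\nabla w,\xi\rangle)\big]=\Ee^\mu\big[\mu(w\,n_{\epsilon^2})\big]\gtrsim\mu(B)D^2 .
\end{gather}

\noindent\textbf{Step 2:} Truncation. For every $\beta>0$ there is a $\beta$-Lipschitz function $w_\beta$ which vanishes outside $B$ and satisfies
\begin{gather*}
\mu(E)\lesssim\beta^{-4}\|\nabla w\|_4^4,\qquad E:=\{w\ne w_\beta\}.
\end{gather*}
This is the Lipschitz truncation with zero boundary values \cite[Section 2]{DMS}, applied in normal coordinates and combined with the maximal inequality. By scaling, the constant does not depend on $R$. Since $\nabla w=\nabla w_\beta$ a.e.\ outside $E$, H\"older's inequality gives
\begin{gather*}
\big|\mu(\langle\nabla w-\nabla w_\beta,\xi\rangle)\big|\le\int_E(|\nabla w|+\beta)|\xi|\,\dd\mu\lesssim\beta^{-2}\|\nabla w\|_4^3\,\|\I_B\xi\|_4 .
\end{gather*}
On the other hand,
\begin{gather*}
\mu(\langle\nabla w_\beta,\xi\rangle)=\mu_T(P_{\epsilon^2}w_\beta)-\mu(w_\beta)\le\beta S_B+\beta\mu_T(\omega),
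\end{gather*}
where $\omega(x):=\int p_{\epsilon^2}(x,y)\rho(x,y)(\I_B(x)+\I_B(y))\,\mu(\dd y)$. By \eqref{heat}, $\mu(\omega)\lesssim\epsilon\mu(B)$. We take expectations and use \eqref{four} and \eqref{two} to get
\begin{gather*}
\Ee^\mu[S_B]\ge\mu(B)\big(c\beta^{-1}D^2-C\beta^{-3}D^4-C\epsilon\big).
\end{gather*}
Choose $\beta$ to be a large fixed multiple of $D$. The bracket is then at least $c'D-C\epsilon$. By \eqref{D3}, this is at least $c'D/2$ if $K_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We first show that
\begin{gather}\label{stat}
\Ee^\mu[\Ww_p^p(\mu_T,\mu)]\gtrsim\Gamma_p(T)^p .
\end{gather}
For $d=2$ this is Lemma~\ref{low2}, since $\tau_r\le r^{2\alpha}$ implies $D_T\lesssim T^{-1/2}$. For $d\ge4$ it is Lemma~\ref{low4}, since \eqref{taueps} implies $D_T\lesssim\epsilon$.

Let $d=3$ and $A:=\{R\ge K_0\epsilon\}$. By \eqref{D3} and Lemma~\ref{low4}, the left-hand side of \eqref{stat} dominates $\mu(\I_{M\setminus A}D_T^p)$ up to a constant. Choose disjoint balls $B_i=B(x_i,R(x_i))$ with $x_i\in A$ such that the balls $5B_i$ cover $A$. Put $\rho_i:=\rho(\cdot,M\setminus B_i)$. If $F$ is admissible in the definition of $S_{B_i}$, then $\rho_i-F$ is non-negative, $2$-Lipschitz and zero outside $B_i$. So every coupling $\pi$ of $\mu$ and $\mu_T$ satisfies $(\mu-\mu_T)(\rho_i-F)\le2\int_{B_i\times M}\rho\,\dd\pi$. Taking the supremum over $F$,
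\begin{gather*}
Y_i:=S_{B_i}+(\mu-\mu_T)(\rho_i)\le2\int_{B_i\times M}\rho\,\dd\pi .
\end{gather*}
By H\"older's inequality, $\Ww_p^p(\mu_T,\mu)\ge\sum_i\mu(B_i)^{1-p}(Y_i^+/2)^p$. Since $\Ee^\mu[Y_i]=\Ee^\mu[S_{B_i}]$, Jensen's inequality and Lemma~\ref{low3} give
\begin{gather*}
\Ee^\mu[\Ww_p^p(\mu_T,\mu)]\gtrsim\sum_i\mu(B_i)D_T(x_i)^p\gtrsim\mu(\I_AD_T^p).
\end{gather*}
This proves \eqref{stat}.

By Proposition~\ref{initial}, \eqref{stat} holds uniformly over all initial laws. This is the case $q=p$ of the theorem, and the case $q>p$ follows from Jensen's inequality. For $q<p$, interpolate the $L^p(\Pp^\nu)$-norm between $L^q(\Pp^\nu)$ and $L^{2p}(\Pp^\nu)$, and bound the $L^{2p}$-norm by Theorem~\ref{upper}.
\end{proof}

\section{The renormalization limit for $d=3$ -- proof of Theorem~\ref{limit3}}

We begin with a blow-up lemma, valid for every $d\ge2$. Let $y\in M$, and assume that $\alpha=1/2$ or $Z(y)\ne0$. Fix a chart around $y$; if $\alpha=1/2$, we require it to be isometric at $y$. Fix also a smooth cut-off function $\chi_0$ which is supported in the chart and equals $1$ near $y$. Let $y_n\to y$ and $r_n\to0$. For $F\in C_0(\real^d)$ put $F_n(x):=\chi_0(x)F((x-y_n)/r_n)$. On $\real^d$ consider the operator with constant coefficients
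\begin{gather*}
\Acal:=Z(y)\cdot\nabla-\I_{\{\alpha=1/2\}}(-\Delta)^{1/2}.
\end{gather*}

\begin{lemma}\label{blow}
\begin{enumerate}[\upshape a)]
\item $\|P^\alpha_{r_nt}F_n-(\eup^{t\Acal}F)_n\|_\infty\to0$ for all $t\ge0$ and $F\in C_0(\real^d)$.
\item For every $H>0$,
\begin{gather*}
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\rho(x,y_n)\le Hr_n}\frac1{r_n}\int_{Kr_n}^1P_t^\alpha g_{r_n,y_n}(x)\,\dd t=0 .
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
a) By the Trotter--Kurtz theorem \cite[Chapter 1, Theorem 6.1]{EK}, convergence of the generators on a core implies convergence of the semigroups. So it suffices to show that $\|r_n\Lcal^\alpha F_n-(\Acal F)_n\|_\infty\to0$ for $F\in C_c^\infty(\real^d)$. This is clear for the drift. If $\alpha<1/2$, then $r_n(-L)^\alpha F_n=O(r_n^{1-2\alpha})$ by Lemma~\ref{flow} a).

If $\alpha=1/2$, then $r_n^2LF_n-(\Delta F)_n\to0$ uniformly. By the same theorem, $P_{r_n^2s}F_n-(\eup^{s\Delta}F)_n\to0$ uniformly for each $s$. By \eqref{frac},
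\begin{gather*}
r_n(-L)^{1/2}F_n=c_{1/2}\int_0^\infty(F_n-P_{r_n^2s}F_n)\,s^{-3/2}\,\dd s .
\end{gather*}
The bracket is $O(s\wedge1)$, so dominated convergence applies.

b) By our assumption on $y$, the ratio $\tau_{r_n}(y_n)/r_n$ is bounded for large $n$. If $\alpha=1/2$, the claim is therefore contained in Lemma~\ref{green} a). If $\alpha<1/2$, fix $K'\ge1$. The same lemma shows that the times $t\ge K'r_n^{2\alpha}$ contribute $O(K'^{-\kappa})$. For $t\le K'r_n^{2\alpha}$ and large $n$, Lemma~\ref{flow} b), \eqref{weights} and \eqref{speed} give
\begin{gather*}
P_t^\alpha g_{r_n,y_n}(x)\le C(K',H,y)\,(r_n/t)^{d+2\alpha}.
\end{gather*}
These times contribute at most $C(K',H,y)K^{1-d-2\alpha}$. Let $K\to\infty$ and then $K'\to\infty$.
\end{proof}

For the rest of this section $d=3$. Note that $\Theta\gtrsim1$ and $\tau_r\lesssim r\Theta$.

\begin{lemma}\label{var}
Put $v_{T,s}(y):=Ts\,\Ee^\mu[n_s(y)^2]$. Then $v_{T,s}\lesssim\Theta$ for $s\le1$ and $T\ge2$. If $\Theta(y)<\infty$, then, uniformly in $T\ge2$,
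\begin{gather*}
\lim_{s\to0}v_{T,s}(y)=\frac{\eup^{-V(y)}\,\Theta(y)}{4\pi^2}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $r=\sqrt s$ and $h=p_s(\cdot,y)$. By \eqref{cov},
\begin{gather}\label{v}
v_{T,s}(y)=2\int_0^{1/r}\Big(1-\frac{rt}T\Big)\,r^3\mu(hP^\alpha_{rt}h)\,\dd t+O(r^2).
\end{gather}
Since $\mu(h)=1$ and $r^3h\lesssim g_{r,y}$, Lemma~\ref{green} a) gives the first claim.

Now let $r=r_n\to0$ and $y_n=y$, and use normal coordinates at $y$. Put $\psi(x):=(4\pi)^{-3/2}\eup^{-|x|^2/4}$. The leading term of the short-time heat kernel expansion, together with \eqref{heat}, gives $\|r_n^3h-\eup^{-V(y)}\psi_n\|_\infty\to0$. By Lemma~\ref{blow} a) and \eqref{heat}, the integrand in \eqref{v} converges boundedly to $\eup^{-V(y)}\langle\psi,\eup^{t\Acal}\psi\rangle_{L^2(\real^3)}$.

The part $t\ge K$ of the integral is at most a constant times
\begin{gather*}
\int_Mh(x)\Big(\frac1r\int_{Kr}^1P_t^\alpha g_{r,y}(x)\,\dd t\Big)\mu(\dd x).
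\end{gather*}
The region $\rho(x,y)>Hr$ contributes $O(\Theta(y)\eup^{-cH^2})$, and the remaining region is controlled by Lemma~\ref{blow} b). Hence $v_{T,s}(y)\to2\eup^{-V(y)}J$, where $J:=\int_0^\infty\langle\psi,\eup^{t\Acal}\psi\rangle\,\dd t$.

Put $z=|Z(y)|$. If $\alpha<1/2$, then $\eup^{t\Acal}$ is a translation, and
\begin{gather*}
J=(8\pi)^{-3/2}\int_0^\infty\eup^{-t^2z^2/8}\,\dd t=\frac1{16\pi z}.
\end{gather*}
If $\alpha=1/2$, Plancherel's theorem and polar coordinates give
\begin{gather*}
J=\frac1{(2\pi)^3}\int_{\real^3}\frac{|\zeta|\,\eup^{-2|\zeta|^2}}{|\zeta|^2+(Z(y)\cdot\zeta)^2}\,\dd\zeta
=\frac1{16\pi^2}\int_{-1}^1\frac{\dd a}{1+z^2a^2}.
\end{gather*}
In both cases $J=\Theta(y)/(8\pi^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit3}]
Put $a_T:=\log T/T$ and $C_*:=(2\pi^2)^{-1}\int_M\Theta\,\dd x$. Suppose first that $C_*=\infty$, so that $\alpha<1/2$. By \eqref{explicit}, $\liminf_TD_T^2/a_T\gtrsim\Theta$ pointwise. Fatou's lemma and Theorem~\ref{lower} give the claim.

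Now let $C_*<\infty$. Since $D_T^2\lesssim a_T\Theta$, we have $\Gamma_2(T)^2\lesssim a_T$. By Proposition~\ref{initial} we may take $\nu=\mu$.

\medskip\noindent\textbf{Step 1:} The energy. The spectral theorem gives $\|\nabla u_s\|_2^2=2\int_s^\infty\|n_{s'}\|_2^2\,\dd s'$. The range $s'\ge1$ contributes $O(1/T)$ to the expectation, by the spectral gap. Lemma~\ref{var} and dominated convergence therefore show that, uniformly in $T\ge2$,
\begin{gather*}
T\,\Ee^\mu\|\nabla u_s\|_2^2=(C_*+o(1))\log(1/s),\qquad s\to0 .
\end{gather*}
As in \cite{AG,TWZ}, we use two smoothing times. Fix $\delta\in(0,1)$ and put
\begin{gather*}
s_0:=T^{-1},\quad s_1:=T^{\delta-1},\quad f_i:=1+n_{s_i},\quad\xi_i:=\nabla u_{s_i},\quad W:=\Ww_2(f_0\mu,\mu).
\end{gather*}
The spectral theorem also gives $\|\xi_0-\xi_1\|_2^2\le\|\xi_0\|_2^2-\|\xi_1\|_2^2$. Thus
\begin{gather}\label{energy}
\Ee^\mu\|\xi_1\|_2^2\le\Ee^\mu\|\xi_0\|_2^2=(C_*+o(1))a_T,\qquad
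\Ee^\mu\|\xi_0-\xi_1\|_2^2\le(\delta C_*+o(1))a_T .
\end{gather}
By \eqref{heat}, $\Ww_2(\mu_T,f_0\mu)\lesssim T^{-1/2}$. So it suffices to prove that $\Ee^\mu[W^2]/a_T\to C_*$.

\medskip\noindent\textbf{Step 2:} Pointwise moments. We apply Proposition~\ref{moment} to $\xi_1(y)$, with $\ell\asymp\sqrt{s_1}$. This gives
\begin{gather}\label{xi1}
\Ee^\mu|\xi_1(y)|^2\lesssim\Theta(y)\,a_T,\qquad\|\xi_1(y)\|_{L^4(\Pp^\mu)}\lesssim\Theta(y)\,a_T^{1/2}.
\end{gather}
For $s\le1$ we have $|\nabla_y^jp_s(\cdot,y)|\lesssim s^{-(3+j)/2}g_{\sqrt s,y}$. Hence \eqref{rosen} and Lemma~\ref{green} a) yield, for every $q\ge1$,
\begin{gather}\label{ns}
\|\nabla^jn_s(y)\|_{L^q(\Pp^\mu)}\lesssim\Theta(y)\,T^{-1/2}s^{-(1+j)/2}\eup^{-cs},\qquad s\ge1/T .
\end{gather}
For $s\ge1$ this uses the second bound in \eqref{heat}.

\medskip\noindent\textbf{Step 3:} The upper limit. Let $\eta\in(0,1)$ and $f_i^\eta:=(1-\eta)f_i+\eta$. We pass from $f_0$ to $1$ through $f_0^\eta$ and $f_1^\eta$. By \eqref{mix} and Lemma~\ref{flux},
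\begin{gather*}
(1-\sqrt\eta)\,W\le2\eta^{-1/2}\|\xi_0-\xi_1\|_2+\Big(\int_M\frac{|\xi_1|^2}{1\wedge f_1^\eta}\,\dd\mu\Big)^{1/2}.
\end{gather*}
The function $e:=(1\wedge f_1^\eta)^{-1}-1$ takes values in $[0,1/\eta]$. By \eqref{ns}, $e(y)\to0$ in probability for a.e.\ $y$. By \eqref{xi1}, $a_T^{-1}\Ee^\mu[e(y)|\xi_1(y)|^2]$ tends to zero for a.e.\ $y$ and is dominated by $C\Theta(y)/\eta$. So its integral tends to zero, and \eqref{energy} gives
\begin{gather*}
(1-\sqrt\eta)\limsup_{T\to\infty}\big(\Ee^\mu[W^2]/a_T\big)^{1/2}\le2(\delta C_*/\eta)^{1/2}+C_*^{1/2}.
\end{gather*}
Let $\delta\to0$ and then $\eta\to0$.

\medskip\noindent\textbf{Step 4:} The lower limit. Let $\chi$ be smooth, with $0\le\chi\le1$ and compact support in the open set $\{\Theta<\infty\}$. Put $w:=\chi u_{s_1}$. Integrating \eqref{ns} in $s$, we obtain the following bounds in $L^q(\Pp^\mu)$, uniformly on $\operatorname{supp}\chi$ and with constants depending on $\chi$:
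\begin{gather*}
u_{s_1}(y)=O(T^{-1/2}),\qquad\nabla^2w(y)=O(T^{-\delta/2}),\qquad\nabla^3w(y)=O(T^{1/2}).
\end{gather*}
For $q>3$, the Gagliardo--Nirenberg inequality reads $\|\nabla^2w\|_\infty\lesssim\|\nabla^2w\|_q^{1-3/q}\|\nabla^2w\|_{W^{1,q}}^{3/q}$. By H\"older's inequality,
\begin{gather*}
\Ee^\mu\|\nabla^2w\|_\infty^q=O\big(T^{(3-\delta(q-3))/2}\big),
\end{gather*}
which tends to zero if $q$ is large. Since $\Ee^\mu[W^4]\lesssim a_T^2$ by Theorem~\ref{upper}, we conclude that $\Ee^\mu[\|\nabla^2w\|_\infty W^2]=o(a_T)$.

Taylor's formula along a minimizing geodesic gives
\begin{gather*}
w(x')-w(x)\le|\nabla w(x)|\rho(x,x')+\tfrac12\|\nabla^2w\|_\infty\,\rho(x,x')^2 .
\end{gather*}
Integrating this against an optimal coupling of $\mu$ and $f_0\mu$, we get
\begin{gather*}
2\mu(\langle\nabla w,\xi_0\rangle)\le2\|\nabla w\|_2W+\|\nabla^2w\|_\infty W^2\le\|\nabla w\|_2^2+(1+\|\nabla^2w\|_\infty)W^2 .
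\end{gather*}
Therefore
\begin{gather*}
(1+\|\nabla^2w\|_\infty)W^2\ge\|\xi_0\|_2^2-\|\xi_0-\nabla w\|_2^2 .
\end{gather*}
Now $\xi_0-\nabla w=(\xi_0-\xi_1)+(1-\chi)\xi_1-u_{s_1}\nabla\chi$, and the last term is $O(T^{-1/2})$ in mean square. By \eqref{energy} and \eqref{xi1},
\begin{gather*}
\liminf_{T\to\infty}\Ee^\mu[W^2]/a_T\ge C_*-3\delta C_*-C\mu\big((1-\chi)^2\Theta\big),
\end{gather*}
where $C$ does not depend on $\chi$ or $\delta$. Letting $\delta\to0$ and $\chi\uparrow\I_{\{\Theta<\infty\}}$ completes the proof.
\end{proof}

\section{The renormalization limit for $d\ge4$ -- proof of Theorem~\ref{limit4}}

In this section $\alpha<1/2$, $d\ge4$ and $k:=d-1$. Near a point $x_0$ with $Z(x_0)\ne0$ there is a chart, isometric at $x_0$, in which
\begin{gather*}
Z=z\,\partial_d\quad\text{and}\quad\mu=\mathsf m\,\Leb,\qquad\text{where }z:=|Z(x_0)|,\ \mathsf m:=\eup^{V(x_0)}.
\end{gather*}
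To construct it, move a hypersurface orthogonal to $Z(x_0)$ along the flow. The density of $\mu$ then does not depend on the last coordinate, and a change of the first coordinate makes it constant.

Let $U$ be a closed coordinate cube centred at $x_0$, let $y_T\in U$ be arbitrary, and put $r:=(T\mathsf mz)^{-1/k}$. For $F\in C_c(\real^d)$ and large $T$ define
\begin{gather*}
F_T(x):=F\Big(\frac{x-y_T}r\Big),\qquad
\Xi_T(F):=\frac{\mu_T(F_T)}{\mathsf m\,r^d}=\frac zr\int_0^TF_T(\Xcal_t)\,\dd t .
\end{gather*}
Thus $\Xi_T$ is $\mu_T$ seen at scale $r$ around $y_T$, normalized so that $\mu$ becomes Lebesgue measure.

\begin{lemma}\label{poisson}
Under $\Pp^\mu$, the random measure $\Xi_T$ converges in law, for the vague topology, to $\Pi\otimes\Leb$, where $\Pi$ is a Poisson process of unit intensity on $\real^k$.
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that $y_T$ converges. Let $0\le F\in C_c(\real^d)$ and put
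\begin{gather*}
A_t:=\frac zr\int_0^tF_T(\Xcal_s)\,\dd s,\qquad\Phi(t):=\Ee^\mu[\eup^{-A_t}],\qquad I(w):=\int_0^\infty F(w+se_d)\,\dd s .
\end{gather*}
From the identity $1-\eup^{-A_t}=\int_0^t\eup^{-(A_t-A_s)}\,\dd A_s$, stationarity and $T\mathsf mzr^k=1$, we get
\begin{gather}\label{ode}
-T\Phi'(t)=\frac{Tz}r\,\Ee^\mu\big[F_T(\Xcal_0)\eup^{-A_t}\big]=\int_{\real^d}F(w)\,\Ee^{y_T+rw}[\eup^{-A_t}]\,\dd w .
\end{gather}
In particular, $\Phi'=O(1/T)$.

Fix $w$, and put $x:=y_T+rw$ and $t_1:=\sqrt T$. Lemma~\ref{blow} a), applied to $F$ and $F^2$, shows that $F_T(\Xcal_{rt})\to F(w+tze_d)$ in $L^2(\Pp^x)$ for each $t$. Hence $A_{Kr}\to I(w)$ in $\Pp^x$-probability for each large $K$. By Lemma~\ref{blow} b), $\limsup_T\Ee^x[A_1-A_{Kr}]$ tends to zero as $K\to\infty$. By \eqref{ultra}, $\Ee^x[A_{t_1}-A_1]=O(t_1/T)$. Therefore $A_{t_1}\to I(w)$ in $\Pp^x$-probability.

The law of $\Xcal_{t_1}$ tends to $\mu$ in total variation. So, uniformly in $t\in[t_1,T]$,
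\begin{align*}
\Ee^x[\eup^{-A_t}]&=\eup^{-I(w)}\,\Ee^x\big[\eup^{-(A_t-A_{t_1})}\big]+o(1)\\
&=\eup^{-I(w)}\Phi(t-t_1)+o(1)=\eup^{-I(w)}\Phi(t)+o(1).
\end{align*}
By dominated convergence, \eqref{ode} becomes $T\Phi'=-\Lambda\Phi+o(1)$, uniformly on $[t_1,T]$, where
\begin{gather*}
\Lambda:=\int_{\real^d}F\eup^{-I}\,\dd w=\int_{\real^k}\Big(1-\eup^{-\int_\real F(w',s)\,\dd s}\Big)\dd w' .
\end{gather*}
The second equality holds because $\partial_d\eup^{-I}=F\eup^{-I}$. As $\Phi(t_1)\to1$, it follows that $\Ee^\mu[\eup^{-\Xi_T(F)}]=\Phi(T)\to\eup^{-\Lambda}$. This is the Laplace functional of $\Pi\otimes\Leb$.
\end{proof}

We combine this lemma with the sub- and superadditivity arguments of \cite{BB,DSS,GT}; subadditivity was applied to occupation measures in \cite{MT}.

\begin{proof}[Proof of Theorem~\ref{limit4}]
By \eqref{epsdef}, $T^{1/k}\epsilon\le|Z|^{-1/k}$ and $T^{1/k}\epsilon\to|Z|^{-1/k}$ pointwise. If $I_p=\infty$, the claim follows from Fatou's lemma, $\epsilon\lesssim D_T$ and Theorem~\ref{lower}.

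Assume that $I_p<\infty$. Then $Z\ne0$ a.e.\ and $\Gamma_p(T)\lesssim T^{-1/k}$. By Proposition~\ref{initial} we may take $\nu=\mu$.

Fix $\eta\in(0,1/2)$. By Vitali's covering theorem, almost all of $M$ is covered by disjoint cubes $U_1,U_2,\dots$ as above, with parameters $\mathsf m_j,z_j,r_j$. We choose them so small that, on $U_j$, the chart distorts distances by a factor of at most $1+\eta$, and $\eup^V|Z|$ differs from $\mathsf m_jz_j$ by at most the same factor. Fix integers $J$ and $N$, and let $S:=(0,N)^k$. Since $y_T$ in Lemma~\ref{poisson} is arbitrary, the limits below are uniform in the position of the tile.

\medskip\noindent\textbf{Step 1:} The lower limit. Let $H>0$ and $\Omega:=S\times(0,H)$. For $j\le J$, fill $U_j$ with disjoint translates of $r_j\Omega$, up to a set whose measure tends to zero as $T\to\infty$.

Take a coupling of $\mu_T$ and $\mu$. For a given tile, keep the pairs with at least one point in the tile. If the other point lies outside, replace it by a boundary point of the tile that is $\rho$-closest to the inner point. This gives an admissible plan for the boundary cost of the tile. For points in two different tiles, the two distances to the boundaries add up to at most the distance between the points. Hence
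\begin{gather*}
\Ww_p^p(\mu_T,\mu)\ge(1+\eta)^{-p}\sum_{j\le J}\ \sum_{\text{tiles in }U_j}\mathsf m_jr_j^{d+p}\,\Wb_\Omega(\Xi_T),
\end{gather*}
where $\Xi_T$ is based at the corner of the tile.

The functional $\Wb_\Omega$ is vaguely lower semicontinuous. Indeed, plans that do not charge $\partial\Omega\times\partial\Omega$ have bounded mass along a convergent sequence, and their weak limits are admissible. Lemma~\ref{poisson} therefore gives
\begin{gather}\label{liminf}
\liminf_{T\to\infty}T^{p/k}\,\Ee^\mu[\Ww_p^p(\mu_T,\mu)]\ge\frac{\Ee\,\Wb_\Omega(\Pi\otimes\Leb)}{(1+\eta)^{p}N^kH}\sum_{j\le J}\frac{\mu(U_j)}{(\mathsf m_jz_j)^{p/k}} .
\end{gather}

Let $X:=\Wb_\Omega(\Pi\otimes\Leb)$, and take an optimal plan that does not charge $\partial\Omega\times\partial\Omega$. Consider the pairs with one point on the faces $S\times\{0,H\}$. Either the other point lies within distance $\sqrt H$ of these faces, or the pair has length at least $\sqrt H$. So the mass of these pairs is at most $2\sqrt H(\Pi(S)+N^k)+XH^{-p/2}$. Project the plan to $\real^k\times\real^k$, and move the points coming from the two faces to $\partial S$. The result is $H$ times an admissible plan for $\Wb_S(\Pi)$. Hence
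\begin{gather*}
H\,\Wb_S(\Pi)\le X+(N\sqrt k)^p\Big(2\sqrt H\big(\Pi(S)+N^k\big)+XH^{-p/2}\Big).
\end{gather*}
It follows that $\liminf_{H\to\infty}\Ee[X]/H\ge\Ee\,\Wb_S(\Pi)$. In \eqref{liminf} we now let $H\to\infty$, then $N,J\to\infty$, and finally $\eta\to0$. By \eqref{constants} we obtain the lower bound $\underline c(p,k)I_p$.

\medskip\noindent\textbf{Step 2:} The upper limit. For $j\le J$, tile the largest possible concentric subcube of $U_j$ by cubes of side $Nr_j$. Let $A$ be the rest of $M$. For large $T$, a ball $B(x,N\epsilon(x))$ with $x\in A$ meets at most one of $U_1,\dots,U_J$. As the tiled subcube is convex in its chart, $A$ satisfies \eqref{thick}. Moreover, $r_j\asymp\epsilon$ on $U_j$ for large $T$. Adding an $N$-regular partition of $A$ to the tiles, we obtain an $N$-regular partition of $M$ whose constants do not depend on $N$, $J$ or $\eta$.

By \eqref{taueps} and $d\ge4$, we have $D_{T,N}\lesssim N^{-1/2}\epsilon$. Lemma~\ref{coarse} gives
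\begin{gather}\label{large}
\limsup_{T\to\infty}T^{p/k}\,\Ee^\mu[\Ww_p^p(\bar\mu_T,\mu)]\lesssim N^{-p/2}I_p .
\end{gather}

To bound $\Ww_p^p(\mu_T,\bar\mu_T)$ we transport within each cell. As in \eqref{cell}, the cells of $A$ contribute $O(N^p\mu(\I_A\epsilon^p))$ to the expectation. A tile in $U_j$ contributes at most $(1+\eta)^p\mathsf m_jr_j^{d+p}\,\Ee^\mu\Wn_Q(\Xi_T)$, where $Q:=(0,N)^d$.

The functional $\Wn_Q$ is vaguely continuous at measures that do not charge $\partial Q$, and $\Wn_Q(\lambda)\le(N\sqrt d)^p\lambda(Q)$. The non-negative variables $\Xi_T(Q)$ converge in law and have the same mean $N^d$ as their limit, so they are uniformly integrable. Lemma~\ref{poisson} thus yields
\begin{gather*}
\Ee^\mu\Wn_Q(\Xi_T)\longrightarrow\Ee\,\Wn_Q(\Pi\otimes\Leb)\le N\,\Ee\,\Wn_S(\Pi).
\end{gather*}
For the inequality we transport within each slice orthogonal to $e_d$. Summing over all cells,
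\begin{gather*}
\limsup_{T\to\infty}T^{p/k}\,\Ee^\mu[\Ww_p^p(\mu_T,\bar\mu_T)]
\le(1+\eta)^{2p}\,\frac{\Ee\,\Wn_S(\Pi)}{N^k}\,I_p+CN^p\int_{M\setminus\bigcup_{j\le J}U_j}|Z|^{-p/k}\,\dd\mu .
\end{gather*}
We combine this with \eqref{large} by the triangle inequality in $L^p(\Pp^\mu)$. Letting $J\to\infty$, then $\eta\to0$, and finally $N\to\infty$, we obtain the upper bound $\overline c(p,k)I_p$.

The assertion for $p=2$ follows from $\underline c(2,k)=\overline c(2,k)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, G.~Tusn\'ady: On optimal matchings. \emph{Combinatorica} \textbf{4} (1984), 259--264.

\bibitem{AG} L.~Ambrosio, F.~Glaudo: Finer estimates on the 2-dimensional matching problem. \emph{J. \'Ec. polytech. Math.} \textbf{6} (2019), 737--765.

\bibitem{AGT} L.~Ambrosio, M.~Goldman, D.~Trevisan: On the quadratic random matching problem in two-dimensional domains. \emph{Electron. J. Probab.} \textbf{27} (2022), 1--35.

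\bibitem{AST} L.~Ambrosio, F.~Stra, D.~Trevisan: A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} \textbf{173} (2019), 433--477.

\bibitem{AGGT} V.~Armegioiu, M.~Goldman, F.~Grotto, D.~Trevisan: Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

\bibitem{BB} F.~Barthe, C.~Bordenave: Combinatorial optimization over two random point sets. In: \emph{S\'eminaire de Probabilit\'es XLV}, Springer, 2013.

\bibitem{DSS} S.~Dereich, M.~Scheutzow, R.~Schottstedt: Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49} (2013), 1183--1203.

\bibitem{DMS} L.~Diening, J.~M\'alek, M.~Steinhauer: On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications. \emph{ESAIM Control Optim. Calc. Var.} \textbf{14} (2008), 211--232.

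\bibitem{EK} S.N.~Ethier, T.G.~Kurtz: \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{FG} A.~Figalli, N.~Gigli: A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.} \textbf{94} (2010), 107--130.

\bibitem{GHT} M.~Goldman, M.~Huesmann, D.~Trevisan: Asymptotics for random quadratic transportation costs. arXiv:2409.08612.

\bibitem{GT} M.~Goldman, D.~Trevisan: Convergence of asymptotic costs for random Euclidean matching problems. \emph{Probab. Math. Phys.} \textbf{2} (2021), 341--362.

\bibitem{HW} M.~Huesmann, A.~Wachtel: Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

\bibitem{Ledoux} M.~Ledoux: On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} \textbf{457} (2017), 226--264.

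\bibitem{MT} M.~Mariani, D.~Trevisan: Wasserstein asymptotics for Brownian motion on the flat torus and Brownian interlacements. arXiv:2307.10325.

\bibitem{MZ} S.~Menozzi, X.~Zhang: Heat kernel of supercritical SDEs with unbounded drifts. arXiv:2012.14775.

\bibitem{SW} R.L.~Schilling, B.~Wu: Exact rate of convergence for the empirical measure of a subordinated process in $p$-Wasserstein distance. arXiv:2509.26188.

\bibitem{Shao} Q.-M.~Shao: Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.} \textbf{23} (1995), 948--965.

\bibitem{TWZ} D.~Trevisan, F.-Y.~Wang, J.-X.~Zhu: Wasserstein asymptotics for empirical measures of diffusions on four dimensional closed manifolds. arXiv:2410.21981.

\bibitem{Wang} F.-Y.~Wang: Convergence in Wasserstein distance for empirical measures of non-symmetric subordinated diffusion processes. arXiv:2301.08420.

\bibitem{WW} F.-Y.~Wang, B.~Wu: Wasserstein convergence for empirical measures of subordinated diffusions on Riemannian manifolds. \emph{Potential Anal.} \textbf{59} (2023).

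\bibitem{WWZ} F.-Y.~Wang, B.~Wu, J.-X.~Zhu: Sharp $L^q$-convergence rate in $p$-Wasserstein distance for empirical measures of diffusion processes. arXiv:2408.09116.

\bibitem{WZ} F.-Y.~Wang, J.-X.~Zhu: Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{59} (2023), 437--475.

\end{thebibliography}

\end{document}
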